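\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\newcommand{\pr}{\operatorname{pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\yb}{\bar y}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\En}{\mathcal{E}_n}

\begin{document}

\title{Sharp Tail and Regularization Thresholds for Bayesian Inference
with Regularized Exponentially Tilted Empirical Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bernstein--von Mises theorem of Kim, MacEachern and Peruggia for
regularized exponentially tilted empirical likelihood assumes a smooth
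estimating function, a compact parameter space, a regularization weight
$O(\log n)$, and a separation condition on the likelihood itself.
We prove the theorem without compactness, likelihood separation,
sample-path continuity or entropy conditions.
For a parameter of dimension $p\ge3$, the only tail requirement is that
the standardized estimating function, at each parameter value, obey a
common tail bound $o(t^{-1-p/2})$. No weaker bound suffices, even for
infinitely differentiable estimating functions. A square-integrable
envelope is also enough, in every dimension.
The weight may be $o(n^{1/2})$ for any bounded auxiliary mean,
$o(n^{3/4})$ for a Lipschitz auxiliary distribution in a smooth model,
and $o(n)$ for the anchor and bridge means. Each rate is sharp.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} Bernstein--von Mises theorem; heavy tails;
moment conditions; quasi-posterior; self-normalization.

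\section{Introduction}

Moment conditions describe a parameter while leaving the rest of the
sampling distribution free. Empirical likelihood (EL)
\citep{owen1988,qin1994} and exponentially tilted empirical likelihood
(ETEL) \citep{schennach2005} turn such conditions into a function that can
take the place of a likelihood in Bayes' formula \citep{lazar2003}. Both
vanish when the origin lies outside the convex hull of the estimating
functions. \citet{kim2023} removed this defect by mixing the empirical
distribution with an auxiliary normal distribution of weight $\tau_n$
before tilting. Their regularized ETEL (RETEL) is positive everywhere, and
their main theorem states that its posterior is asymptotically normal.

The hypotheses of that theorem restrict its use. The parameter space must
be compact, although full support is the purpose of the method. The weight
must be $O(\log n)$. The likelihood is also assumed to be exponentially
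small away from the true value. For a scalar mean, we show that this last
assumption forces the data to have a finite moment-generating function
near zero.

Related theorems also control the sample criterion uniformly in the
parameter. \citet{chib2018} treated ETEL with smooth estimating functions,
an envelope having more than two moments, and the same separation
assumption; see also \citet{yiu2020}. Nonsmooth estimating functions were
handled through empirical process conditions by \citet{chernozhukov2003}
for quasi-posteriors, by \citet{yang2012} for EL in quantile regression,
and by \citet{tang2022} for a penalized ETEL. \citet{chen2018} and
\citet{andrews2022} studied quasi-posteriors under partial and weak
identification. Recently, \citet{li2026} brought an auxiliary distribution
into ETEL through a Dirichlet process. Their posterior, which differs from
that of RETEL, has the usual limit when the auxiliary weight is
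$o(n^{1/2})$, under smoothness and exponential moment conditions.

Here we use conditions that concern one parameter value at a time. There
are three contributions. (i) We prove a Bernstein--von Mises theorem that
implies the theorem of \citet{kim2023} and uses no uniform law of large
numbers. It covers overidentified models, applies also to EL and ETEL, and
follows from an approximation that does not require identification.
(ii) We find the exact pointwise tail bound under which this theorem holds.
(iii) We determine how fast $\tau_n$ may grow. A misplaced auxiliary
distribution moves the mean of the mixture by order $\tau_n/n$, which
suggests a limit of $n^{1/2}$. This effect cancels in the likelihood, and
the limit in smooth problems is $n^{3/4}$.

Section~\ref{sec:prelim} reviews RETEL and the existing theorem.
Section~\ref{sec:gauss} gives the general approximation,
Section~\ref{sec:bvm} the Bernstein--von Mises theorems, and
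Section~\ref{sec:sharp} their converses. Examples appear in
Section~\ref{sec:app} and open questions in Section~\ref{sec:disc}. The
proofs are in the Supplementary Material that follows.

\section{Preliminaries}\label{sec:prelim}

Let $\Dn=\{X_i\}_{i=1}^n$ be an independent sample from $P$, let $\Pi$ be a
probability measure on a measurable space $\Theta$, and let
$g(x,\theta)\in\R^q$ be jointly measurable. Put $g_i(\theta)=g(X_i,\theta)$,
$h(\theta)=E_P\{g_i(\theta)\}$ and
$V(\theta)=E_P\{g_i(\theta)g_i(\theta)^\top\}$, with sample versions
$h_n(\theta)$ and $V_n(\theta)$. We assume that $V(\theta)$ is finite and
nonsingular for every $\theta$. The Euclidean norm is $|\cdot|$, the
Frobenius norm is $\|\cdot\|$, and $\preceq$ is the Loewner order.

RETEL depends on a deterministic weight $\tau_n>0$, a vector
$\mu_{n,\theta}$ and a positive definite matrix $\Sigma_{n,\theta}$. The
last two are measurable functions of $(\Dn,\theta)$. Let $\lambda$ be the
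unique minimizer of
\[
c_n(\theta,\lambda)=\sum_{i=1}^n e^{\lambda^\top g_i(\theta)}
+\tau_n e^{\lambda^\top\mu_{n,\theta}+\lambda^\top\Sigma_{n,\theta}\lambda/2},
\]
and let $K=\log\{c_n(\theta,\lambda)/(n+\tau_n)\}$. Comparison with
$\lambda=0$ shows that $K\le0$. The rescaled weights
\[
w_i=e^{\lambda^\top g_i(\theta)-K},\qquad
w_c=e^{\lambda^\top\mu_{n,\theta}+\lambda^\top\Sigma_{n,\theta}\lambda/2-K}
\]
satisfy
\begin{equation}\label{eq:foc}
\sum_{i=1}^n w_i+\tau_nw_c=n+\tau_n,\qquad
\sum_{i=1}^n w_ig_i(\theta)+\tau_nw_c(\mu_{n,\theta}+\Sigma_{n,\theta}\lambda)=0.
\end{equation}
The full and reduced likelihood ratios are $w_c\prod_iw_i$ and
$\prod_iw_i$. Every result below holds for both, and $R(\theta)$ denotes
either one. The first identity in \eqref{eq:foc} and $\log w\le w-1$ give
\begin{equation}\label{eq:crude}
0<R(\theta)\le e^{\tau_n}(1+n/\tau_n),
\end{equation}
so the posterior $\Pi(d\theta\mid\Dn)\propto R(\theta)\Pi(d\theta)$ is well
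defined. Following \citet{kim2023}, we call $\mu_{n,\theta}=0$ the anchor
mean and $\mu_{n,\theta}=h_n(\theta)$ the bridge mean.

\citet[Theorem~4.2]{kim2023} take a compact $\Theta\subset\R^p$, $q=p$, and
a unique interior root $\theta_0$ of $h$ with nonsingular Jacobian. Their
$g$ is continuous in $\theta$, is continuously differentiable near
$\theta_0$ with dominated derivative, and has an envelope with more than
three moments. Their prior density is continuous and positive at
$\theta_0$. The weight is $O(\log n)$ and at least polynomially small, and
the auxiliary parameters are bounded near $\theta_0$. Finally, they assume
that for each $\delta>0$ there is an $\epsilon>0$ with
\begin{equation}\label{eq:sep}
\pr\Big\{\sup_{|\theta-\theta_0|>\delta}R(\theta)\le e^{-n\epsilon}R(\theta_0)\Big\}\to1.
\end{equation}
Although the stated moment assumption is polynomial, \eqref{eq:sep}
requires much more.

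\begin{proposition}\label{prop:sep}
Let $g(x,\theta)=x-\theta$ be scalar, with $\theta_0=E_P(X)$ interior to
$\Theta$. Suppose that $n^{-b}\le\tau_n=o(n)$ for some $b$, and that
$\mu_{n,\theta}=O_P(1)$ for each $\theta$ near $\theta_0$. If
\eqref{eq:sep} holds, then $E_P(e^{t|X|})<\infty$ for some $t>0$.
\end{proposition}

Thus \eqref{eq:sep} excludes the mean of every lognormal or Student
distribution. Exponential moments play a related role in the analysis of
misspecified ETEL by \citet{schennach2007}.

\section{Gaussian Approximation under Pointwise Conditions}\label{sec:gauss}

As a first step, we compare $R$ with a Gaussian function of the sample
moments. Define
\[
y(x,\theta)=V(\theta)^{-1/2}g(x,\theta),\qquad
s(\theta)=n^{1/2}|V(\theta)^{-1/2}h(\theta)|,
\]
\[
W(\theta)=\exp\{-nh_n(\theta)^\top V(\theta)^{-1}h_n(\theta)/2\}.
\]
Since $hh^\top\preceq V$, we have $s(\theta)\le n^{1/2}$. In this section
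$P$, $g$, $\Theta$, $\Pi$ and the function $F$ below may vary with $n$.
The dimension $q$, the function $\Psi$ and the constants $\kappa\ge0$,
$b\ge1$ and $B\ge1$ are fixed.

\begin{condition}\label{c:tail}
There are a measurable $F\ge0$, with $F(X)^2$ integrable uniformly in $n$
(that is, $\sup_nE_P[F^2\ind\{F>t\}]\to0$ as $t\to\infty$), and a
nonincreasing $\Psi$ such that
\[
\pr[\,|y(X,\theta)|>\max\{t,F(X)\}]\le\Psi(t)\qquad(t>0,\ \theta\in\Theta),
\]
where $\int_0^\infty t\Psi(t)\,dt<\infty$ and $\Psi(t)=o(t^{-1-\kappa/2})$
as $t\to\infty$.
\end{condition}

\begin{condition}\label{c:reg}
With probability tending to $1$, for all $\theta\in\Theta$,
\[
\mu_{n,\theta}=\beta_{n,\theta}h_n(\theta)+\nu_{n,\theta},\quad
0\le\beta_{n,\theta}\le1,\quad
|V(\theta)^{-1/2}\nu_{n,\theta}|\le b,\quad
\Sigma_{n,\theta}\preceq b\{V(\theta)+V_n(\theta)\}.
\]
Moreover, $\tau_n\ge n^{-b}$ for large $n$, and either (a)
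$\tau_n=o(n^{1/2})$, or (b) $\nu_{n,\theta}\equiv0$ and $\tau_n=o(n)$.
\end{condition}

\begin{condition}\label{c:vol}
With $z_n=\Pi\{s(\theta)\le B\}$, we have
$\Pi\{s(\theta)\le x\}\le Bx^\kappa z_n$ for all $x\ge1$.
\end{condition}

Condition~\ref{c:tail} holds with $\Psi=0$ when $y$ has a square-integrable
envelope in a fixed model. It holds with $F=0$ when
$E_P|y(X,\theta)|^\alpha$ is bounded for some $\alpha>\max(2,1+\kappa/2)$.
Condition~\ref{c:reg}(b) includes the anchor and bridge means.
Condition~\ref{c:vol} limits the growth of the sets on which the moment
condition nearly holds. Taking $x=n^{1/2}$ shows that
$z_n\ge n^{-\kappa/2}/B$.

\begin{theorem}\label{th:gauss}
Let $\Pi_W(d\theta\mid\Dn)\propto W(\theta)\Pi(d\theta)$. Under
Conditions~\ref{c:tail}--\ref{c:vol},
\[
\sup_{\mathcal B}|\Pi(\mathcal B\mid\Dn)-\Pi_W(\mathcal B\mid\Dn)|\to0
\]
in probability, and both $z_n^{-1}\int R\,d\Pi$ and its reciprocal are
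$O_P(1)$. Under Conditions~\ref{c:tail} and~\ref{c:vol}, the same holds
for the EL and ETEL ratios, defined as zero where the convex hull
constraint fails.
\end{theorem}

The theorem uses no topology on $\Theta$. Its proof rests on a
deterministic inequality. Whenever the sample at $\theta$ is not nearly
degenerate,
\[
R(\theta)\le Ce^{-cT(\theta)},\qquad
T(\theta)^2=nh_n(\theta)^\top\{V(\theta)+V_n(\theta)\}^{-1}h_n(\theta).
\]
The expectation of the right side can be bounded at each $\theta$ and then
integrated against the prior.

\section{Bernstein--von Mises Theorems}\label{sec:bvm}

We now fix the model and assume that the parameter is regularly identified.

\begin{condition}\label{c:id}
The objects $P$, $g$, $\Pi$ and $\Theta\subset\R^p$ do not depend on $n$.
At an interior point $\theta_0$, the function $h$ vanishes and is
differentiable with Jacobian $G$ of rank $p$, and
$E_P|g_i(\theta)-g_i(\theta_0)|^2\to0$ as $\theta\to\theta_0$. For each
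$\delta>0$,
$\inf_{|\theta-\theta_0|>\delta}|V(\theta)^{-1/2}h(\theta)|>0$. Near
$\theta_0$ the prior has a density $\pi$, which is continuous and positive
at $\theta_0$.
\end{condition}

Write $V=V(\theta_0)$, $\Omega=(G^\top V^{-1}G)^{-1}$ and
$\Delta_n=-\Omega G^\top V^{-1}n^{1/2}h_n(\theta_0)$. The following is the
main result.

\begin{theorem}\label{th:bvm}
Under Condition~\ref{c:tail} with $\kappa=p$, Condition~\ref{c:reg} and
Condition~\ref{c:id},
\begin{equation}\label{eq:bvm}
\sup_{\mathcal B}\big|\Pi\{n^{1/2}(\theta-\theta_0)\in\mathcal B\mid\Dn\}
-N(\Delta_n,\Omega)(\mathcal B)\big|\to0
\end{equation}
in probability, the supremum being over Borel sets. The same holds for EL
and ETEL.
\end{theorem}

Equivalently, the posterior of $n^{1/2}(\theta-\widehat\theta)$ tends to
$N(0,\Omega)$ for any $\widehat\theta$ with
$n^{1/2}(\widehat\theta-\theta_0)=\Delta_n+o_P(1)$. By \eqref{eq:bvm}, the
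coordinatewise posterior median is such an estimator. As in Le Cam's
theorem for parametric likelihoods \citep[Theorem~10.1]{vdv1998},
regularity in $\theta$ is needed only in a mean-square sense.

Theorem~\ref{th:bvm} implies the theorem of \citet{kim2023}. Their
assumptions other than \eqref{eq:sep} give ours, with $\Psi=0$ and
$\beta_{n,\theta}=0$, for the prior restricted to a small closed ball about
$\theta_0$. The integral of $R$ over that ball has exact order $n^{-p/2}$
in probability. By \eqref{eq:crude} and \eqref{eq:sep}, the integral over
its complement is exponentially small. Their estimator has the required
expansion, by Lemma~1(ii) of their supplement. If $V(\theta)$ is
nonsingular and the auxiliary parameters are bounded on all of $\Theta$,
then Theorem~\ref{th:bvm} applies directly and \eqref{eq:sep} can be
deleted.

Next, we consider auxiliary means that stay away from zero at $\theta_0$,
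as happens when they encode inaccurate prior information. In smooth models
they can carry far more weight than Condition~\ref{c:reg}(a) permits.

\begin{condition}\label{c:smooth}
The set $\Theta$ is compact. Almost surely, $g_i$ is continuous on $\Theta$
and continuously differentiable on a neighborhood $\mathcal N$ of
$\theta_0$, with $E_P\{\sup_\Theta|g_i(\theta)|^4\}<\infty$ and
$E_P\{\sup_{\mathcal N}\|\partial_\theta g_i(\theta)\|^2\}<\infty$. For some
$\gamma\in(0,1]$, with probability tending to $1$ and for all $\theta$,
\[
|\mu_{n,\theta}|+\|\Sigma_{n,\theta}\|\le b,\qquad
|\mu_{n,\theta}-\mu_{n,\theta_0}|+\|\Sigma_{n,\theta}-\Sigma_{n,\theta_0}\|
\le b|\theta-\theta_0|^\gamma .
\]
\end{condition}

\begin{theorem}\label{th:holder}
Under Conditions~\ref{c:id} and~\ref{c:smooth}, the conclusion
\eqref{eq:bvm} holds whenever $n^{-b}\le\tau_n=o(n^{(2+\gamma)/4})$.
\end{theorem}

The regularization adds about
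$\tau_n^2\mu_{n,\theta}^\top V^{-1}\mu_{n,\theta}/(2n)$ to $\log R(\theta)$.
This term can diverge when $\tau_n\gg n^{1/2}$, and Wilks' theorem then
fails. It is nearly constant in $\theta$ on the scale $n^{-1/2}$, however,
so it cancels from the posterior.

\section{Sharpness}\label{sec:sharp}

\subsection{Tail Bound}

One observation of size $n$ can cancel the mean of the others at a false
parameter value. The values where this happens can have prior mass of order
$n\Psi(n)$, which competes with the mass $n^{-p/2}$ near $\theta_0$. The
next theorem shows that this comparison gives the exact threshold.

\begin{theorem}\label{th:sharp}
Let $p\ge3$, and let $\Psi$ be nonincreasing with
$\limsup_{t\to\infty}t^{1+p/2}\Psi(t)>0$. There is a model satisfying
Condition~\ref{c:id}, with $q=p$, a uniform prior on $[-1,1]^p$ and every
$g(x,\cdot)$ infinitely differentiable, such that
\[
\sup_\theta\pr\{|y(X,\theta)|>t\}\le C\Psi(t)\qquad(t>0)
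\]
for some $C$, and the RETEL posterior is inconsistent for every
regularization satisfying Condition~\ref{c:reg}. The EL and ETEL posteriors
are inconsistent as well.
\end{theorem}

For $p\ge3$, therefore, \eqref{eq:bvm} holds in all models that satisfy
Conditions~\ref{c:reg} and~\ref{c:id} and have pointwise tails $O(\Psi)$ if
and only if $\Psi(t)=o(t^{-1-p/2})$. For $p\le2$, Theorem~\ref{th:bvm} asks
only that the tail bound have a finite second moment.

\subsection{Regularization Weight}

None of the three upper bounds on $\tau_n$ can be relaxed from $o(\cdot)$ to
$O(\cdot)$.

\begin{proposition}\label{prop:tau}
Let $X\sim N(0,1)$, $g(x,\theta)=x-\theta$ and $\Sigma_{n,\theta}=1$, with a
uniform prior on $[-1,1]$. For every $c\in(0,1]$, the conclusion
\eqref{eq:bvm} fails in each of the following cases:
\begin{enumerate}
\item[(i)] $\tau_n=cn^{1/2}$ and $\mu_{n,\theta}=\ind\{\theta>0\}$;
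\item[(ii)] $\tau_n=cn^{(2+\gamma)/4}$ and $\mu_{n,\theta}=1+|\theta|^\gamma$,
where $0<\gamma<1$;
\item[(iii)] $\tau_n=cn^{3/4}$ and $\mu_{n,\theta}=1$;
\item[(iv)] $\tau_n=cn$ and $\mu_{n,\theta}=0$.
\end{enumerate}
\end{proposition}

\section{Application}\label{sec:app}

\subsection{Means and Quantiles}

Let $g(x,\theta)=x-\theta$ on $\Theta=\R^p$, where $X$ has a finite
nonsingular covariance $V$. Then $|y|\le1+|V^{-1/2}(X-\theta_0)|$ and
$s(\theta)^2/n=r^2/(1+r^2)$, where $r=|V^{-1/2}(\theta-\theta_0)|$.
Theorem~\ref{th:bvm} therefore applies to the anchor or bridge mean, a fixed
auxiliary covariance, and any $n^{-b}\le\tau_n=o(n)$. This includes the
simulation design of \citet{kim2023}, whose logistic prior has unbounded
support.

For instrumental quantile regression, let
$g=Z[\ind\{Y\le m(D,\theta)\}-\varrho]$, where $0<\varrho<1$ and
$E_P(ZZ^\top)$ is finite and nonsingular. Then
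$V(\theta)\succeq\min(\varrho,1-\varrho)^2E_P(ZZ^\top)$, and
Condition~\ref{c:tail} holds with $F$ a multiple of $|Z|$. No bound on the
complexity of the class $\{m(\cdot,\theta)\}$ is needed.

\subsection{Instruments of Arbitrary Strength}

Let $g(x,\theta)$ be affine in $\theta$ on a fixed compact convex set in
$\R^p$ with nonempty interior, and let the prior density be bounded away
from zero and infinity. Allow $P$ to vary with $n$. Assume that the squared
coefficients of $g$ are uniformly integrable, that the eigenvalues of
$V(\theta)$ stay in a compact subset of $(0,\infty)$, and that $h$ has a
root in $\Theta$. Contraction toward that root by the factor $1/x$ maps
$\{n^{1/2}|h|\le x\}$ into $\{n^{1/2}|h|\le1\}$ for $x\ge1$. The volumes of
these sets thus have ratio at most $x^p$, and Condition~\ref{c:vol} holds
with $\kappa=p$. Theorem~\ref{th:gauss} consequently applies to linear
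instrumental variables whether the instruments are strong, weak or
irrelevant.

\section{Discussion}\label{sec:disc}

Posterior normality for RETEL does not require uniform control of the sample
criterion. Without an envelope, the required number of moments grows with
the dimension and equals $1+p/2$ for $p\ge3$. The admissible weight depends
on the auxiliary mean and is far larger than $\log n$ in all three cases
considered.

Several questions remain. We have treated independent data in fixed
dimension and have not obtained convergence rates. We do not know whether
Theorem~\ref{th:holder} needs four moments. Condition~\ref{c:vol} permits
moment violations of order $n^{-1/2}$ but not fixed misspecification, so the
question of \citet{kim2023} on that subject is not settled here. Finally,
under weak identification Theorem~\ref{th:gauss} is an approximation of the
posterior and does not imply frequentist coverage \citep{andrews2022}.

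\appendix
\section{Supplementary Material: Proofs}

The positive constants $c$ and $C$ may change between occurrences and do not
depend on $n$ or $\theta$. Inequalities are asserted for sufficiently large
$n$. We write $\tau=\tau_n$, $a=\tau/(n+\tau)$ and
\[
\ell=\sum_{i=1}^n\log w_i=n\{\lambda^\top h_n(\theta)-K\},
\]
so that $\log R$ is either $\ell$ or $\ell+\log w_c$.

\subsection{Proposition~\ref{prop:sep}}

By symmetry, it suffices to contradict \eqref{eq:sep} when
$E_P(e^{tX})=\infty$ for all $t>0$. Fix $\theta>\theta_0$ close to
$\theta_0$, so that $h_n(\theta)\to\theta_0-\theta<0$. Since $K\le0$, the
convex function $m(t)=n^{-1}\sum_ie^{tg_i(\theta)}$ satisfies
$m(\lambda)\le2$. We have $m(0)=1$, and $m(t)\to\infty$ almost surely for
each $t>0$. Hence $\limsup\lambda\le0$ almost surely. Jensen's inequality
gives $\lambda h_n(\theta)\le\log2$, so $\lambda$ is also bounded below.
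Therefore $\ell\ge n\lambda h_n(\theta)\ge-o_P(n)$ and
$\log w_c\ge\lambda\mu_{n,\theta}=O_P(1)$. By \eqref{eq:crude},
$\log R(\theta_0)\le o(n)$, which contradicts \eqref{eq:sep}.
\hfill$\blacksquare$

\subsection{Theorem~\ref{th:gauss}}

The proof uses four lemmas. The first two are deterministic and give global
and local bounds on $R$. The third shows that degenerate samples are rare,
and the fourth integrates the global bound.

For nonsingular $A$, replacing $(g_i,\mu,\Sigma)$ by
$(Ag_i,A\mu,A\Sigma A^\top)$ leaves the weights unchanged. We may therefore
compute $R$ from transformed vectors $y_1,\dots,y_n$ and transformed
parameters $(\mu,\Sigma)$. Unless stated otherwise, $y_i=y(X_i,\theta)$. Put
\[
\yb=\frac1n\sum_iy_i,\quad S_n=\frac1n\sum_iy_iy_i^\top,\quad
M=\max_i|y_i|,\quad T^2=n\yb^\top(I+S_n)^{-1}\yb\le n.
\]
Given $c_0>0$, call the sample \emph{spread} if, for every unit vector $v$,
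at least $c_0n$ indices satisfy $|v^\top y_i|\ge c_0$.

\begin{lemma}\label{lem:global}
Let $\mu=\beta\yb+\nu$, with $0\le\beta\le1$ and $|\nu|\le b$. Let
$0\prec\Sigma\preceq b(I+S_n)$ and $n^{-b}\le\tau\le n$, with
$\tau\le n^{3/4}$ unless $\nu=0$. Put $\eta=\tau|\nu|/n^{1/2}$. Then
$\log R\le n^{3/4}+C\log n$. For a spread sample, the following also hold:
\begin{enumerate}
\item[(i)] $\log R\le C(1+\eta^2)-cT$;
\item[(ii)] $\log R\le C(1+\eta^2)-c\min(T^2,n^{1/2})$ if $M\le n^{1/4}$;
\item[(iii)] $\log R\ge-C$ if $n^{1/2}|\yb|+\eta\le A$.
\end{enumerate}
The constants and the lower bound on $n$ depend only on $b$ and $c_0$, and
in (iii) also on $A$.
\end{lemma}

\noindent\textit{Proof.}
Let $\phi(w)=w-1-\log w$ and $\chi(w)=w\log w-w+1$. We use the elementary
inequalities
\begin{equation}\label{eq:elem}
\phi(e^x)\ge c\min(x^2,|x|),\qquad w\le2+2\phi(w),\qquad
\chi(w)\le C(1+\log^+w)\phi(w).
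\end{equation}
By \eqref{eq:foc}, each $\log w_i$ and $\log w_c$ is at most $C\log n$. Put
\[
Q=\lambda^\top\Sigma\lambda/2,\qquad\Phi=\sum_i\phi(w_i),\qquad
J=\Phi+\tau\phi(w_c)+\tau Q+\tau(1-\beta)|K|.
\]
All four terms of $J$ are nonnegative. We have the identities
\begin{align}
\log w_c&=\beta\ell/n+(1-\beta)|K|+\lambda^\top\nu+Q,\label{eq:i1}\\
\ell&=\tau-\tau w_c-\Phi,\label{eq:i2}\\
(1+\beta\tau/n)\ell&=-J-\tau\lambda^\top\nu,\label{eq:i3}\\
(n+\tau)|K|&=\textstyle\sum_i\chi(w_i)+\tau\chi(w_c)+\tau w_cQ.\label{eq:i4}
\end{align}
Here \eqref{eq:i1} is the definition of $w_c$, and \eqref{eq:i2} follows
from the first part of \eqref{eq:foc}. Substituting
$w_c-1=\phi(w_c)+\log w_c$ and \eqref{eq:i1} into \eqref{eq:i2} gives
\eqref{eq:i3}. For \eqref{eq:i4}, multiply the second part of
\eqref{eq:foc} by $\lambda^\top$, use $\lambda^\top y_i=\log w_i+K$ and
$\lambda^\top(\mu+\Sigma\lambda)=\log w_c+K+Q$, and apply the first part.

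By \eqref{eq:i2}, $\ell\le\tau$, and by \eqref{eq:i3}, $\ell\le0$ when
$\nu=0$. This proves the first assertion. Now let the sample be spread. If
$\ell<-n^{1/2}$, then $\log R\le C-n^{1/2}/2$, which gives (i) and (ii). We
may thus assume that $-n^{1/2}\le\ell\le n^{3/4}$.

If $c_0|\lambda|\ge2|K|$, then $|\log w_i|\ge c_0|\lambda|/2$ for at least
$c_0n$ indices, so $\Phi\ge cn\min(|\lambda|^2,|\lambda|)$. In either case
we obtain the first of the bounds
\begin{equation}\label{eq:lam}
|\lambda|\le C\{|K|+(\Phi/n)^{1/2}+\Phi/n\},\qquad
Q\le C\log n+|\lambda||\nu|.
\end{equation}
The second follows from \eqref{eq:i1}.

We first show that $J\le Cn^{3/4}$ and $Q\le C\log n$. For $\nu=0$ this
follows from \eqref{eq:i3} and \eqref{eq:lam}. Otherwise $\tau\le n^{3/4}$,
and \eqref{eq:i2} gives $\Phi+\tau w_c\le2n^{3/4}$. Since
$\chi(w_c)\le1+Cw_c\log n$, \eqref{eq:i4} yields
$|K|\le Cn^{-1/4}(\log n+|\lambda|)$. Inserting this into \eqref{eq:lam}
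shows that $|\lambda|\le1$. Both claims now follow from \eqref{eq:i3} and
\eqref{eq:lam}.

Next, \eqref{eq:elem} gives
$\tau w_cQ\le2\tau Q+2\tau\phi(w_c)Q\le CJ\log n$. Applying \eqref{eq:i4}
and \eqref{eq:lam} again,
\[
|K|\le CJ(\log n)/n\le C(J/n)^{1/2},\qquad|\lambda|\le C(J/n)^{1/2}.
\]
Hence $\tau|\lambda^\top\nu|\le C\eta J^{1/2}\le J/2+C\eta^2$, and
\eqref{eq:i3} gives $\ell\le C\eta^2-J/4$. Because $\ell\ge-n^{1/2}$ and
$\eta^2\le b^2n^{1/2}$, it follows that $J\le Cn^{1/2}$. Consequently,
\[
\lambda^\top S_n\lambda=\frac1n\sum_i(\log w_i+K)^2
\le2K^2+C(\Phi+\Phi^2)/n\le C.
\]
Thus $Q\le C$, and \eqref{eq:i1} gives
\begin{equation}\label{eq:RJ}
w_c\le C,\qquad\log R\le C(1+\eta^2)-J/4.
\end{equation}

It remains to bound $J$ below when $T>0$. We adapt the duality argument for
EL \citep{owen2001}. For $x>0$, let $t=x(I+S_n)^{-1}\yb/T$, so that
$nt^\top\yb=xT$ and $nt^\top(I+S_n)t=x^2$. Suppose that
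$\max_i|t^\top y_i|\le1/2$. For $|z|\le1/2$,
\begin{equation}\label{eq:dual}
\phi(w)\ge\log(1+z)-wz\ge z-z^2-wz.
\end{equation}
Summing with $z=t^\top y_i$ and using \eqref{eq:foc},
\[
J\ge\Phi\ge xT-x^2+\tau w_c\,t^\top(\beta\yb+\nu+\Sigma\lambda).
\]
Here $t^\top\yb\ge0$, $\tau|t^\top\nu|\le x\eta$, and
$\tau|t^\top\Sigma\lambda|\le\tau t^\top\Sigma t/2+\tau Q\le bx^2/2+J$.
Since $w_c\le C$, there is a constant $C_1\ge1$ with
\[
xT\le C_1(x^2+\eta^2+J).
\]
The choice $x=1/2$ is always allowed, because $|t^\top y_i|\le x$. With
\eqref{eq:RJ}, it proves (i). If $M\le n^{1/4}$, then
$|t^\top y_i|\le xn^{-1/4}$, and the choice $x=\min(T,n^{1/4})/(2C_1)$
proves (ii).

For (iii), we make no assumption on $\ell$. From $e^z=1+z+\phi(e^z)$,
\[
1\ge e^K\ge1+\lambda^\top\{(1-a)\yb+a\mu\}
+\frac{1-a}{n}\sum_i\phi(e^{\lambda^\top y_i}).
\]
The vector in braces has norm at most $An^{-1/2}$. For a spread sample this
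gives $c\min(|\lambda|^2,|\lambda|)\le An^{-1/2}|\lambda|$, so
$|\lambda|\le Cn^{-1/2}$. Then $\ell\ge n\lambda^\top\yb\ge-C$ and
$\log w_c\ge\lambda^\top\mu\ge-C$.
\hfill$\blacksquare$

\medskip
For the local bound, move the sample mean to a variable point $\xi$ and
define
\[
D(\lambda,\xi)=\frac{1-a}{n}\sum_ie^{\lambda^\top(y_i-\yb+\xi)}
+ae^{\lambda^\top\mu+\lambda^\top\Sigma\lambda/2},\qquad
\Lambda=-n\log\min_\lambda D(\lambda,0)\ge0.
\]

\begin{lemma}\label{lem:local}
Let $\tau\le n$ and $|\mu|+\|\Sigma\|\le b'$. Put $H=(1-a)I+a\Sigma$,
$\rho=|\yb|+a|\mu|$ and $\epsilon=\|S_n-I\|+\rho M$. If $\epsilon$ is
sufficiently small, then
\[
\log R=\Lambda-\frac n2(1-a^2)\yb^\top H^{-1}\yb-na^2\mu^\top H^{-1}\yb
+O\{\epsilon(1+n|\yb|^2+na^2|\mu||\yb|)\},
\]
and $\Lambda=\{1+O(\epsilon)\}na^2\mu^\top H^{-1}\mu/2$. The minimizer of
$D(\cdot,0)$ is $-\{H^{-1}+O(\epsilon)\}a\mu$. All constants depend only on
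$b'$ and $q$.
\end{lemma}

\noindent\textit{Proof.}
The case $\rho=0$ is trivial. For small $\epsilon$ we have $M\ge1/2$, so
$\rho\le2\epsilon$. On $|\xi|\le|\yb|$ and $|\lambda|\le5\rho$, every
exponent in $D$ is $O(\epsilon)$. Also $a|\mu|^2\le b'\rho$. Differentiation
therefore gives
\[
\partial_\lambda^2D=H+O(\epsilon),\qquad
\partial_\xi\partial_\lambda D=(1-a)I+O(\epsilon),\qquad
\partial_\lambda D(0,\xi)=(1-a)\xi+a\mu.
\]
The last vector has norm at most $\rho$, and $H\succeq I/2$. Thus
$D(\lambda,\xi)>D(0,\xi)$ on $|\lambda|=5\rho$. By convexity, the minimizer
$\lambda(\xi)$ lies inside this sphere, and
\[
\lambda(\xi)=-\{H^{-1}+O(\epsilon)\}\{(1-a)\xi+a\mu\}.
\]
A second-order Taylor expansion at $\xi=0$ gives the formula for $\Lambda$.
By the implicit function theorem,
$\partial_\xi\lambda(\xi)=-(1-a)H^{-1}+O(\epsilon)$.

Let $f(\xi)=\lambda(\xi)^\top\xi-\log D\{\lambda(\xi),\xi\}$, so that
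$nf(0)=\Lambda$ and $nf(\yb)=\ell$. At $\lambda(\xi)$, the auxiliary term
makes up a fraction $\omega=a\{1+O(\epsilon)\}$ of $D$. At the same point
$\partial_\lambda D=0$ and $\partial_\xi\log D=(1-\omega)\lambda(\xi)$.
Hence
\[
\nabla f(\xi)=\{\partial_\xi\lambda(\xi)\}^\top\xi+\omega\lambda(\xi)
=-(1-a^2)H^{-1}\xi-a^2H^{-1}\mu+O\{\epsilon(|\xi|+a^2|\mu|)\}.
\]
Integrate along the segment from $0$ to $\yb$, and note that
$\log w_c=O(\epsilon)$.
\hfill$\blacksquare$

\medskip
The next lemma is a simple instance of the small-ball method
\citep{mendelson2015}.

\begin{lemma}\label{lem:spread}
Suppose that $|y(X,\theta)|^2$ is uniformly integrable over $\theta$ and
$n$, as it is under Condition~\ref{c:tail}. There is a $c_0>0$ such that, at
each $\theta$, the sample is spread with probability at least $1-Ce^{-cn}$.
\end{lemma}

\noindent\textit{Proof.}
Condition~\ref{c:tail} gives $\pr(|y|>t)\le\pr(F>t)+\Psi(t)$, which implies
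uniform integrability. Choose $A\ge1$ with
$E_P[|y|^2\ind\{|y|>A\}]\le1/4$. For a unit vector $v$, the identity
$E_P(v^\top y)^2=1$ implies
$\pr(|v^\top y|\ge1/2,\ |y|\le A)\ge1/(2A^2)$. Take a finite
$1/(4A)$-net of the unit sphere. By Hoeffding's inequality, outside an event
of probability $Ce^{-cn}$, each net point has at least $n/(4A^2)$ such
observations. These observations satisfy $|v^\top y_i|\ge1/4$ for every $v$
within $1/(4A)$ of the net point. Take $c_0=1/(4A^2)$.
\hfill$\blacksquare$

\medskip
Let $\En$ be the event that $\max_iF(X_i)\le n^{1/2}$ and, in the case of
RETEL, that the bounds in Condition~\ref{c:reg} hold. Then $\pr(\En)\to1$.

\begin{lemma}\label{lem:tail}
Under Conditions~\ref{c:tail} and~\ref{c:vol}, for each $c_1>0$ and
uniformly in $A\ge1$,
\[
\int_{s(\theta)>A}E_P(e^{-c_1T}\ind_{\En})\,\Pi(d\theta)\le Cz_n\{A^{-1}+o(1)\}.
\]
\end{lemma}

\noindent\textit{Proof.}
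Fix $\theta$ with $s=s(\theta)\ge1$, and let $v$ be the unit vector along
$E_P(y)$. Put $r_j=2^jn^{1/2}$. For an integer $j\ge0$ with $2^j\le s$,
write $r=r_j$, $x=2^{-j}s$ and $\widetilde y_i=y_i\ind\{|y_i|\le r\}$. Since
$E_P|y|^2=q$, we have $E_P(v^\top\widetilde y_i)\ge sn^{-1/2}-q/r$. The
inequality $e^z\le1+z+z^2$ for $|z|\le1$ then gives
\[
E_P(e^{-v^\top\widetilde y_i/r})\le e^{(q+1-x)/n},\qquad
E_P(e^{|\widetilde y_i|^2/r^2})\le e^{2q/n}.
\]
Each of the exponentials on the left is at most $e$, and $x\le n$. By
Markov's inequality, conditionally on any one observation $X_l$, with
probability at least $1-Ce^{-x/2}$ we have
\[
\sum_iv^\top\widetilde y_i\ge rx/2,\qquad\sum_i|\widetilde y_i|^2\le r^2x.
\]
If also $M\le r$, then
$T\ge|\sum_iy_i|/(n+\sum_i|y_i|^2)^{1/2}\ge x^{1/2}/3$. Therefore
\begin{equation}\label{eq:cond}
E_P[e^{-c_1T}\ind\{M\le r_j\}\mid X_l]\le C(2^j/s)^{\kappa+1}.
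\end{equation}

On $\En$, the event $M>r_j$ requires $|y_l|>\max\{r_j,F(X_l)\}$ for some
$l$. For each $l$ this has probability at most $\Psi(r_j)$. Let $j^*$ be the
largest $j$ with $2^j\le s$. Split the expectation over $\{M\le r_0\}$, the
events $\{r_j<M\le r_{j+1}\}$ for $j<j^*$, and $\{M>r_{j^*}\}$. Use
\eqref{eq:cond} on all but the last event, where $e^{-c_1T}\le1$ suffices.
A union bound over $l$ gives
\[
E_P(e^{-c_1T}\ind_{\En})\le Cs^{-\kappa-1}
+C\sum_{j:\,2^j\le s}n\Psi(r_j)(2^j/s)^{\kappa+1}.
\]
Summing Condition~\ref{c:vol} over dyadic shells shows that
$\int_{s\ge x}s^{-\kappa-1}d\Pi\le Cz_n/x$ for $x\ge1$. The integral in the
lemma is thus at most
\[
Cz_n\Big\{A^{-1}+\sum_{j:\,2^j\le n^{1/2}}n2^{j\kappa}\Psi(r_j)\Big\}.
\]
If $\kappa\le2$, the sum is at most
$\sum_jr_j^2\Psi(r_j)\le C\int_{n^{1/2}/2}^\infty t\Psi(t)\,dt\to0$. If
$\kappa>2$, it is $o(1)\sum_j(2^jn^{-1/2})^{\kappa/2-1}$, and this geometric
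sum is bounded.
\hfill$\blacksquare$

\medskip
We now prove the theorem. On $\En$, we have $\eta\to0$ uniformly in
$\theta$. By Lemmas~\ref{lem:global} and~\ref{lem:spread}, samples that are
not spread contribute at most $C\exp(n^{3/4}+C\log n-cn)=o(z_n)$ to
$E_P(R\ind_{\En})$, uniformly in $\theta$. For spread samples
$R\le Ce^{-cT}$, and in all cases $W\le e^{-T^2/2}\le e^{1/2-T}$. Fubini's
theorem and Lemma~\ref{lem:tail} yield
\begin{equation}\label{eq:far}
E_P\Big\{\ind_{\En}\int_{s>A}(R+W)\,d\Pi\Big\}\le Cz_n\{A^{-1}+o(1)\}.
\end{equation}

Take any deterministic sequence $\theta_n$ with $s(\theta_n)\le A$. Then
$E_P(n|\yb|^2)\le A^2+q$. Uniform integrability gives $S_n=I+o_P(1)$ and
$M=o_P(n^{1/2})$. On $\En$, moreover, $a\to0$ and
$n^{1/2}a|\mu|\le an^{1/2}|\yb|+\eta=o_P(1)$. Lemma~\ref{lem:local} gives
$\log R=-n|\yb|^2/2+o_P(1)=\log W+o_P(1)$. Since $R$ and $W$ are bounded for
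spread samples on $\En$, it follows that
$\sup_{s(\theta)\le A}E_P(|R-W|\ind_{\En})\to0$. We also have
$\Pi(s\le A)\le BA^\kappa z_n$. Letting $n\to\infty$ and then $A\to\infty$,
and using \eqref{eq:far}, we obtain
\[
\int|R-W|\,d\Pi=o_P(z_n),\qquad\int W\,d\Pi=O_P(z_n).
\]

We bound the denominator by Jensen's inequality, as in
\citet[Lemma~8.1]{ghosal2000}:
\[
\int W\,d\Pi\ge z_n\exp\Big(-\frac1{2z_n}\int_{s\le B}n|\yb|^2\,d\Pi\Big).
\]
The absolute value of the exponent has expectation at most $(B^2+q)/2$, so
$z_n/\int W\,d\Pi=O_P(1)$. The total variation distance is at most
$\int|R-W|\,d\Pi/\int W\,d\Pi$. This proves the claims for RETEL.

For EL and ETEL, the weights satisfy \eqref{eq:foc} with $\tau=0$ whenever
$R>0$. Then $\log R=-\Phi\le1/4-T/2$, by \eqref{eq:dual} with $x=1/2$. The
proof of Lemma~\ref{lem:local} remains valid for $a=0$. It shows that the
ETEL multiplier exists and gives $\log R=\log W+o_P(1)$ along $\theta_n$. The
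EL ratio is at least the ETEL ratio, and by \eqref{eq:dual} it is at most
$\prod_i(1+\yb^\top y_i)^{-1}=We^{o_P(1)}$. The rest of the argument is the
same.
\hfill$\blacksquare$

\subsection{Theorem~\ref{th:bvm}}

Mean-square continuity makes $V(\theta)$ continuous at $\theta_0$. By
Condition~\ref{c:id}, $s(\theta)\ge cn^{1/2}\min(|\theta-\theta_0|,1)$ on
$\Theta$, and $s(\theta)\le Cn^{1/2}|\theta-\theta_0|$ near $\theta_0$. Hence
$\Pi(s\le x)\le Cx^pn^{-p/2}$ for $x\ge1$, and $\Pi(s\le1)\ge cn^{-p/2}$.
Condition~\ref{c:vol} thus holds with $\kappa=p$ and $z_n$ of exact order
$n^{-p/2}$. By Theorem~\ref{th:gauss}, it suffices to treat $\Pi_W$.

Let $\theta_u=\theta_0+n^{-1/2}u$ and
\[
\Gamma_n(u)=\exp[-|V^{-1/2}\{n^{1/2}h_n(\theta_0)+Gu\}|^2/2].
\]
For fixed $u$, the vector $n^{1/2}\{h_n(\theta_u)-h_n(\theta_0)\}$ has mean
tending to $Gu$ and covariance tending to zero. Therefore
$\pi(\theta_u)W(\theta_u)-\pi(\theta_0)\Gamma_n(u)\to0$ in probability. The
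difference is uniformly bounded on $|u|\le A$, so dominated convergence
gives
\[
E_P\int_{|u|\le A}|\pi(\theta_u)W(\theta_u)-\pi(\theta_0)\Gamma_n(u)|\,du\to0.
\]
On $|u|>A$ we have $s(\theta_u)\ge cA$. By \eqref{eq:far}, the mass of this
region under $n^{p/2}W\,d\Pi$ tends to zero in probability as $n\to\infty$
and then $A\to\infty$. Since $n^{1/2}h_n(\theta_0)$ is tight and $G$ has
rank $p$, the same holds for $\Gamma_n(u)\,du$, and
$1/\int\Gamma_n(u)\,du=O_P(1)$. Finally, $\Gamma_n$ is proportional to the
$N(\Delta_n,\Omega)$ density. Normalization gives \eqref{eq:bvm}.
\hfill$\blacksquare$

\subsection{Theorem~\ref{th:holder}}

Sample averages of continuous functions with an integrable envelope converge
uniformly on compact sets \citep[Lemma~2.4]{newey1994}. This applies to
$h_n$, to $V_n$, and near $\theta_0$ to $\partial_\theta h_n$. In addition,
$\max_i\sup_\theta|g_i(\theta)|=o_P(n^{1/4})$, and $V(\theta)^{-1}$ is
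bounded on $\Theta$. With probability tending to $1$, the following
therefore hold for all $\theta$:
\[
M\le n^{1/4},\quad S_n\succeq I/2,\quad\frac1n\sum_i|y_i|^4\le C,\quad
|h_n(\theta)-h_n(\theta_0)|\ge c|\theta-\theta_0|.
\]
The last bound uses the rank of $G$ near $\theta_0$, and identification and
compactness elsewhere. The Paley--Zygmund inequality for the empirical
distribution shows that all these samples are spread, with a common $c_0$.

Choose $d_n=o(n^{1/4})$ with $d_n/(\tau n^{-1/2}+\log n)\to\infty$. For
$|u|>d_n$ we have $T(\theta_u)\ge cd_n$, with probability tending to $1$.
Lemma~\ref{lem:global}(ii), with $\beta=0$, then gives
\begin{equation}\label{eq:out}
\sup_{|u|>d_n}R(\theta_u)\le\exp(-cd_n^2)=o(n^{-p/2}).
\end{equation}

For $|u|\le d_n$, standardize by the fixed matrix $V^{-1/2}$. Uniformly in
this region, $\rho=O_P(n^{-1/4})$, $\epsilon=o_P(1)$, $H\to I$, and
$n^{1/2}h_n(\theta_u)=n^{1/2}h_n(\theta_0)+Gu+o_P(|u|)$. Since
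$n^{1/2}a^2\to0$, Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:in}
\log R(\theta_u)=\Lambda(\theta_u)+\log\Gamma_n(u)+o_P(1)(1+|u|^2).
\end{equation}

It remains to control the variation of $\Lambda$. By
Lemma~\ref{lem:local}, the minimizers that define $\Lambda(\theta_u)$ and
$\Lambda(\theta_0)$ lie in $|\lambda|\le Ca$, where all exponents in $D$ are
$o_P(1)$. Let $x_i(\theta)=V^{-1/2}\{g_i(\theta)-h_n(\theta)\}$, so that
$\sum_ix_i(\theta)=0$. For bounded $z$ and $z'$,
$|(e^z-z)-(e^{z'}-z')|\le C(|z|+|z'|)|z-z'|$. On $|\lambda|\le Ca$, the
functions $D(\lambda,0)$ at $\theta_u$ and $\theta_0$ thus differ by at most
\[
\frac{Ca^2}{n}\sum_i\{|x_i(\theta_u)|+|x_i(\theta_0)|\}
|x_i(\theta_u)-x_i(\theta_0)|+Ca^2|\theta_u-\theta_0|^\gamma .
\]
By the Cauchy--Schwarz inequality and Condition~\ref{c:smooth}, the first
term is $O_P(a^2|\theta_u-\theta_0|)$. Hence, uniformly,
\[
|\Lambda(\theta_u)-\Lambda(\theta_0)|=O_P(n^{1-\gamma/2}a^2)|u|^\gamma
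=o_P(1)|u|^\gamma .
\]
We may therefore replace $\Lambda(\theta_u)$ by $\Lambda(\theta_0)$ in
\eqref{eq:in}. The Gaussian decay of $\Gamma_n$ absorbs the remainder, so
\[
\int_{|u|\le d_n}|\pi(\theta_u)R(\theta_u)e^{-\Lambda(\theta_0)}
-\pi(\theta_0)\Gamma_n(u)|\,du=o_P(1).
\]
Because $\Lambda(\theta_0)\ge0$, \eqref{eq:out} shows that the remaining
region is negligible. Normalization gives \eqref{eq:bvm}.
\hfill$\blacksquare$

\subsection{Theorem~\ref{th:sharp}}

Let $\alpha=1+p/2>2$. By monotonicity of $\Psi$, there are integers
$n_j\ge2$ with $n_{j+1}\ge2n_j$ and $\Psi(t_j)\ge cn_j^{-\alpha}$, where
$t_j=p^{1/2}(2+n_j)$. Let $\psi_j:\R\to[0,1]$ be smooth with period $1$.
Choose it so that, in each period, $\{\psi_j=1\}$ has measure $n_j^{-p/2}$
and $\{\psi_j\ne0\}$ has measure at most $2n_j^{-p/2}$. Let
$\sigma:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/4]$ and equal to
$1$ on $[1/2,\infty)$.

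Let $X=(Z,\varepsilon,U,N)$ have independent components. The variables $Z$,
$\varepsilon$ and $U$ are uniform on $\{-1,1\}^p$, $\{-1,1\}$ and $[0,1]$.
Let $\pr(N=j)=1/n_j$ for $j\ge1$, with the remaining mass at $0$. Writing
$\theta^{(1)}$ for the first coordinate, set
\[
\zeta=\varepsilon\,n_N\,\psi_N(U+\theta^{(1)})\,\sigma(\theta^{(1)}),\qquad
g(X,\theta)=Z-\theta+\zeta\theta,
\]
with $\zeta=0$ when $N=0$. The variable $\zeta$ is symmetric and
$\pr(|\zeta|>t)\le\sum_{n_j>t}2n_j^{-\alpha}\le4t^{-\alpha}$. Hence
$h(\theta)=-\theta$ and $I\preceq V(\theta)\preceq CI$. Since $g=Z-\theta$
near $\theta_0=0$, Condition~\ref{c:id} holds. Moreover, $|y|^2$ is
uniformly integrable, so Lemma~\ref{lem:spread} applies.

We have $|y|\le p^{1/2}(2+|\zeta|)$. For $t\ge2p^{1/2}$, let $j$ be the
first index with $t_j>t$. Then
\[
\pr(|y|>t)\le4n_j^{-\alpha}\le C\Psi(t_j)\le C\Psi(t).
\]
Enlarging $C$ covers smaller $t$.

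Now take $n=n_j$ and $\theta^{(1)}\ge1/2$. Let $B_i(\theta)$ be the event
that $N_i=j$, $\varepsilon_i=1$ and $\psi_j(U_i+\theta^{(1)})=1$. It has
probability $n^{-\alpha}/2$. On this event $\zeta_i=n$, so
\[
nh_n(\theta)=Z_i+\sum_{l\ne i}\{g_l(\theta)+\theta\}.
\]
The right side is independent of $B_i(\theta)$ and has second moment at most
$Cn$. For a large fixed $A$, given $B_i(\theta)$, there is thus probability
at least $1/2$ that $n^{1/2}|\yb|\le A$ and that no other $B_l(\theta)$
occurs.

Let $Y_n$ be the prior mass of those $\theta$ with $\theta^{(1)}\ge1/2$ for
which some $B_i(\theta)$ occurs, $n^{1/2}|\yb|\le A$, and the sample is
spread. Fubini's theorem and Lemma~\ref{lem:spread} give
\[
E_P(Y_n)\ge\tfrac14(n^{1-\alpha}/4-Ce^{-cn})\ge cn^{-p/2}.
\]
Also $Y_n\le n^{-p/2}\#\{i:N_i=j\}$. The count is binomial with mean $1$, so
$E_P(Y_n^2)\le2n^{-p}$. By the Paley--Zygmund inequality,
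$\pr(Y_n\ge cn^{-p/2})\ge c$. Lemma~\ref{lem:global}(iii) now gives
\[
\pr\Big(\int_{\theta^{(1)}\ge1/2}R\,d\Pi\ge cn^{-p/2}\Big)\ge c
\]
for all large $j$. On $\{\theta^{(1)}\le1/4\}$, the function $g=Z-\theta$ is
bounded. Theorem~\ref{th:gauss}, applied to the prior restricted to this
set, shows that its integral is $O_P(n^{-p/2})$. Along $n=n_j$, the
posterior mass of $\{\theta^{(1)}>1/4\}$ therefore exceeds a positive
constant with probability bounded away from zero.

The proof of Lemma~\ref{lem:global}(iii) also works for $a=0$. It bounds the
set on which the dual objective does not exceed its value at zero, so the
ETEL multiplier exists and the ETEL ratio is bounded below. The EL ratio is
at least as large. The conclusion thus holds for both.
\hfill$\blacksquare$

\subsection{Proposition~\ref{prop:tau}}

Here $\theta_0=0$, $\Omega=1$ and $\Delta_n=n^{1/2}\bar X\sim N(0,1)$. Apply
Lemma~\ref{lem:local} with $y_i=X_i-\theta_u$ and $|u|\le1$. Then $H=1$,
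$n^{1/2}\yb=\Delta_n-u$ and $M=O_P\{(\log n)^{1/2}\}$. In all four cases
$\epsilon=o_P(1)$ uniformly in $u$.

The centered sample does not depend on $u$, so $\Lambda$ depends on $u$ only
through $\mu$. In case (i), $\Lambda=c^2\ind\{u>0\}/2+o_P(1)$. In case (ii),
differentiating the minimum that defines $\Lambda$ gives
\[
d\Lambda/d\mu=-n\omega\lambda(0)=na^2\mu\{1+O(\epsilon)\},
\]
and hence $\Lambda(\theta_u)-\Lambda(0)=c^2|u|^\gamma+o_P(1)$. In cases
(iii) and (iv), $\Lambda$ does not depend on $u$. The term $-na^2\mu\yb$ is
$c^2(u-\Delta_n)+o_P(1)$ in case (iii) and $o_P(1)$ otherwise. Up to a term
free of $u$, we obtain
\[
\log R(\theta_u)=-(u-\Delta_n)^2/2+r(u,\Delta_n)+o_P(1)
\]
uniformly on $[-1,1]$, where in the four cases $r(u,\Delta)$ equals
\[
\tfrac12c^2\ind\{u>0\},\qquad c^2|u|^\gamma,\qquad c^2u,\qquad
\frac{c^2(u-\Delta)^2}{2(1+c)^2}.
\]
None of these is almost everywhere constant in $u$. Conditionally on
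$|u|\le1$, the total variation distance between the posterior and
$N(\Delta_n,1)$ is thus $d(\Delta_n)+o_P(1)$ for a fixed positive function
$d$. It does not tend to zero in probability. Since
$N(\Delta_n,1)([-1,1])$ is bounded away from zero in probability, this
contradicts \eqref{eq:bvm}.
\hfill$\blacksquare$

\end{document}
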